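# How Fast Can a Federated Model Shrink? Optimal Progressive Sparsification by Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training becomes cheaper if weights are permanently removed from the model as training proceeds. FedSparsify saves about a factor of three in communication this way. We determine how much such progressive sparsification can save, for heterogeneous clients whose average loss is strongly convex with a Lipschitz Hessian. If $s$ of the $d$ weights suffice, then for each fixed number $R$ of purges, reaching a small excess loss $\varepsilon$ takes

$$\Theta\Big(\frac s\varepsilon\Big(\frac ds\Big)^{1/R}+d\sqrt{\frac s\varepsilon}\Big)$$

exchanged parameters, against $d/\varepsilon$ for dense training. The optimum is attained by magnitude pruning with a majority vote among seven independently trained models. The lower bound covers every pruning criterion and every adaptive schedule. Pruning a single averaged model by magnitude costs $\Omega(\sqrt{sd}/\varepsilon)$ on every prescribed schedule. Without a Lipschitz Hessian, no progressive method saves more than a constant factor, although methods that regrow weights still do.

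## 1 Introduction

In federated learning [2], a server trains a model by repeatedly exchanging it with clients that keep their data private. Each exchange has a cost proportional to the size of the model. When the goal is a sparse model, it is therefore attractive to remove weights early. The risk is that a weight is removed before there is enough evidence about its value.

Stripelis, Gupta, Ver Steeg and Ambite [1] proposed FedSparsify, which purges the smallest weights on a cubic schedule and never restores them. Its Global variant prunes the averaged model. Its Local variant takes a majority vote over the clients' masks. In their experiments it is about as accurate as dense training at roughly a third of the communication. Their theorem bounds the gradient on the surviving weights, and gives no guarantee on the quality of the mask or on the cost of finding it.

We ask how quickly a model can shrink, irreversibly, while still reaching the accuracy of dense training. We obtain three answers.

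1. **The optimal cost.** We prove matching upper and lower bounds for every fixed number of purges (Theorems 1 and 2). For small $\varepsilon$, each additional purge gives a polynomial improvement. With enough purges, the cost is within a factor $(d/s)^{o(1)}$ of $s/\varepsilon$, the cost of training when the right mask is known in advance.
2. **The role of voting.** A majority vote on magnitudes attains the optimum. FedSparsify-Global is polynomially worse, whatever its schedule (Theorem 3).
3. **The role of regrowth.** If only the gradient is Lipschitz, every progressive method costs as much as dense training up to a constant. Regrowth restores the saving (Theorem 4).

## 2 Background and Related Work

We consider a server and a population of clients. Client $z$ has loss $f_z:\mathbb R^d\to\mathbb R$. The objective $f=\mathbb E_zf_z$ has minimizer $w^*$ and minimum $f^*$. For a set $A$ of coordinates, $v_A$ is $v$ with the entries outside $A$ set to zero.

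A **progressive protocol** maintains a mask $M\subseteq[d]$, initially all of $[d]$.

- In one *exchange*, the server sends a model supported on $M$ to a freshly drawn client and receives a vector supported on $M$. This costs $|M|$.
- At the start and after any exchange, the server may *purge*, that is, replace $M$ by a proper subset.
- The protocol halts with $|M|\le4s$ and outputs a model $\hat w$ supported on $M$.

All choices may be adaptive and randomized. A round with several clients counts as several exchanges. The total cost is the number of exchanged parameters reported in [1], up to a factor of two.

**Model Pruning for Centralized Training.** One-shot magnitude pruning with fine-tuning was popularized by Han et al. [3], and the cubic schedule is due to Zhu and Gupta [4]. Recovery guarantees are known for iterative pruning of linear models [5, 6], and one-shot pruning is analyzed in [7]. These works do not study how early each weight can be removed while samples are still arriving.

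**Model Pruning for Federated Training.** PruneFL [8], FedDST [9] and FedFit [10] adjust the mask by regrowing weights. Methods with statistical guarantees include federated hard thresholding [11] and distributed $\ell_1$ methods [12, 13], which keep computing gradients in all $d$ coordinates. Gradient compression [14, 15] shortens messages but trains a dense model. These methods are not progressive protocols, and our lower bounds do not apply to them. Acharya et al. [16] prove lower bounds for optimization from restricted views of the gradient, without requiring nested masks. We know of no earlier matching bounds for progressive protocols.

**Elimination and Voting.** Discarding candidates as evidence accumulates is the idea behind successive rejects [17], whose schedule is harmonic like ours. It also underlies variance-adaptive racing [18], distilled sensing [19] and selection with few adaptive rounds [20]. In those problems, discarding a candidate leaves the values of the others unchanged. Here a purge moves the optimum, and weights can be estimated only by optimizing.

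Voting over supports appears in [21, 22]. The use of a few independent estimates in place of a variance estimate underlies the HulC confidence intervals [23]. We take the voting rule itself from [1].

## 3 CohortSparsify: Tune-Vote-Purge

The algorithm takes a target sparsity $s$, a number of purges $R$, an integer accuracy parameter $T$ and a number of local steps $S$.

> **Algorithm 1: CohortSparsify**
>
> **Server.** Set $M_0=[d]$ and $w=0$. For $j=1,\dots,R$:
> 1. For $b=1,\dots,7$, compute $w^b=\mathrm{Tune}(w,M_{j-1},n_j)$, using independent clients.
> 2. Each $w^b$ votes for its $h_j$ largest weights in magnitude within $M_{j-1}$, or for all of them if there are fewer.
> 3. Let $M_j$ be the set of weights with at least four votes. Set $w=\big(\frac17\sum_bw^b\big)_{M_j}$.
>
> Return $\hat w=\mathrm{Tune}(w,M_R,T)$.
>
> **Tune$(w,M,n)$.** For $t=1,\dots,n$, send $w$ to a fresh client. The client takes $S$ gradient steps on its own loss, masked to $M$, each of size $\eta_t/S$. Replace $w$ by the result. Return the last $w$.

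Here $\eta_t=2/(t+2\kappa)$, where $\kappa$ is the condition number. We call each of the seven runs a *cohort*.

**Weight Magnitude-based Voting.** Consider a weight with optimal value $\theta$ whose estimate has standard error comparable to $|\theta|$. The estimate falls below a threshold $\tau\ll|\theta|$ with probability about $\tau/|\theta|$. Removing the weight costs about $\theta^2$, so the expected damage is $\tau|\theta|$. This is much more than the cost $\tau^2$ of removing a weight that really is small.

If several independent estimates must all be small, the probability drops to $O(\tau^2/\theta^2)$. The expected damage is then $O(\tau^2)$, whatever the value and variance of the weight. Lemma A.3 makes this precise.

Independence is the difference from FedSparsify-Local. There the voters restart from a common model in every round. Our cohorts are merged only at a purge.

**Pruning Schedule.** With $q=(d/2s)^{1/R}$, we use

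$$h_j=\lceil 2s\,q^{R-j}\rceil,\qquad n_j=\Big\lceil \frac{sT}{h_j}+\sqrt{sT}\Big\rceil. \tag{1}$$

When purges are frequent, the model stays dense for at least $\sqrt{sT}$ exchanges. Its size after $n$ exchanges then approaches $sT/n$, ignoring factors that depend on $R$.

## 4 CohortSparsify Communication Analysis

Assumptions A.1–A.4 are stated in Appendix A. They require smooth client losses, a strongly convex objective, bounded heterogeneity, a bounded initial gradient and a Lipschitz Hessian. Nothing is assumed about how the heterogeneity is spread over the coordinates, or about the size of the nonzero weights. No incoherence condition is imposed.

We write $C,c$ for positive absolute constants, and $K\ge1$ for a constant depending only on the parameters $\kappa,G,\rho$ of the assumptions. Their values may change between occurrences. Let

$$\Delta_s=\min_{\|u\|_0\le s}f(u)-f^*.$$

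**Theorem 1.** *Suppose Assumptions A.1–A.4 hold, $d\ge2s$ and $T\ge s$. For all $R,S\ge1$, Algorithm 1 returns a model with at most $4s$ nonzero weights, and*

$$\mathbb Ef(\hat w)-f^*\le(C\kappa)^{R+1}\Big(\Delta_s+\frac KT\Big).$$

*It makes at most $CRT$ exchanges, at a total cost of at most*

$$CR\big(sT(d/s)^{1/R}+d\sqrt{sT}\big).$$

Call a protocol *$\varepsilon$-accurate* if $\mathbb Ef(\hat w)-f^*\le\varepsilon$ on every federation that satisfies the assumptions and has an $s$-sparse minimizer. Let $\mathcal C_R(\varepsilon)$ be the infimum of the worst-case expected cost on these federations, over $\varepsilon$-accurate progressive protocols with at most $R$ purges. Define $\mathcal C_\infty(\varepsilon)$ in the same way with no limit on purges.

**Theorem 2.** *If $s\ge R$, $d\ge11Rs$ and $\varepsilon\le1/(100Rs)$, then*

$$\mathcal C_R(\varepsilon)\ge c\Big(\frac{s}{R^5\varepsilon}\Big(\frac ds\Big)^{1/R}+d\sqrt{\frac s\varepsilon}\Big).$$

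*If $d\ge11s$ and $\varepsilon\le1/(100s)$, then*

$$\mathcal C_\infty(\varepsilon)\ge c\Big(\frac s\varepsilon+d\sqrt{\frac s\varepsilon}\Big).$$

*Both bounds hold for client losses $\frac12\|w-X\|^2$, even if each sampled client discloses its whole vector $X$ at no extra cost.*

The proofs are in Appendices A and B. Take $T=\lceil K(C\kappa)^{R+1}/\varepsilon\rceil$ in Theorem 1. For fixed $R,\kappa,G,\rho$, and in the range of Theorem 2, we obtain

$$\mathcal C_R(\varepsilon)=\Theta\Big(\frac s\varepsilon\Big(\frac ds\Big)^{1/R}+d\sqrt{\frac s\varepsilon}\Big). \tag{2}$$

The algorithm uses $O(1/\varepsilon)$ exchanges, as dense training does. Taking $R=\lceil\sqrt{\log(d/s)}\rceil$ in Theorem 1 gives

$$\mathcal C_\infty(\varepsilon)\le e^{K\sqrt{\log(d/s)}}\Big(\frac s\varepsilon+d\sqrt{\frac s\varepsilon}\Big), \tag{3}$$

which matches Theorem 2 up to a factor $(d/s)^{o(1)}$. If $1/(s\varepsilon)\le(d/s)^{2-\delta}$ for a fixed $\delta>0$, then $\lceil2/\delta\rceil$ purges suffice and the match is up to a constant.

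The two terms in (2) have different causes.

- **Noisy weights.** A group of $g$ noisy weights cannot be mostly removed before about $s/(g\varepsilon)$ exchanges. This forces the harmonic shape of the schedule (1).
- **Rare clients.** A weight may matter only to a rare type of client, and the model must stay dense until such clients have been seen.

The saving over dense training is large only when $1/\varepsilon\gg s$. This is unavoidable. Appendix B also shows that $\mathcal C_\infty(\varepsilon)\ge cd/\varepsilon$ when $d\ge11s$ and $1/(100s)\le\varepsilon\le1/100$.

## 5 Evaluation

We compare the main families of methods considered in [1] by their worst-case cost. The comparison is analytical, and we report no experiments.

| Method | Cost of excess loss $\varepsilon$ |
|---|---|
| One-shot pruning with fine-tuning | $\Theta(d/\varepsilon)$ |
| Polynomial schedule with a fixed exponent | $\Omega(d/\varepsilon)$ |
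| FedSparsify-Global, any prescribed schedule | $\Omega(\sqrt{sd}/\varepsilon)$ |
| CohortSparsify with $R$ purges (optimal) | $\Theta\big((s/\varepsilon)(d/s)^{1/R}+d\sqrt{s/\varepsilon}\big)$ |

**Baselines.** One-shot pruning is the case $R=1$ of (2). A polynomial schedule with exponent $p$ that starts from the dense model keeps at least $2^{-p}d$ weights for half of the run. The run needs $\Omega(1/\varepsilon)$ exchanges (Appendix B), which gives the second row. For $p=3$ the average model size is at least about $d/4$. This agrees with the largest saving reported in [1], a factor of 3.82.

**Pruning the Averaged Model.** Changing the schedule does not make FedSparsify-Global optimal.

**Theorem 3.** *Let $d\ge11s$. Start from $w=0$. In each round, average the models returned by local gradient descent, then remove the surviving weights of smallest magnitude. Let the numbers of clients, the numbers of local steps, the learning rates in $(0,1]$ and the mask sizes be any prescribed sequences. If this protocol is $\varepsilon$-accurate, its cost is at least $c\sqrt{sd}/\varepsilon$.*

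For small $\varepsilon$, three purges with voting therefore cost polynomially less than any number of magnitude purges of the averaged model. The theorem concerns expected loss. When $s$ is small, that loss comes from rare but expensive mistakes.

**Regrowth.** A protocol *with regrowth* may choose any mask for each exchange. When the Hessian is not Lipschitz, this freedom changes the order of the cost.

**Theorem 4.** *Drop Assumption A.4, and let $d\ge11s$ and $\varepsilon\le c$.*

*(a) Suppose $\kappa\ge3$, each reply is computed from at most $S$ gradient evaluations, and $s\ge C\log(S/\varepsilon)$. Then every $\varepsilon$-accurate progressive protocol has worst-case expected cost at least $cd/\varepsilon$.*

*(b) There is an $\varepsilon$-accurate protocol with regrowth that uses one gradient evaluation per reply and costs at most $K\big(s/\varepsilon+d\sqrt{s/\varepsilon}\big)\log^3(d/\varepsilon)$.*

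So smooth losses and bounded heterogeneity, as assumed in [1], cannot guarantee more than a constant saving, even with strong convexity and an exactly sparse optimum. The proofs are in Appendices C and D.

## 6 Conclusion

We determined the cost of progressive federated sparsification for every fixed number of purges. The optimal method combines the majority vote of [1] with independent voters and a harmonic schedule.

The analysis assumes strong convexity, so it does not cover deep networks. The constants in Theorem 1 grow exponentially with the number of purges. This affects the factor multiplying $\Delta_s$ and leaves the subpolynomial gap in (3), which we have not closed.

## Appendix A. Proof of Theorem 1

**Assumption A.1.** Every $\nabla f_z$ is $\kappa$-Lipschitz, and $f$ is $1$-strongly convex.

**Assumption A.2.** Clients are drawn independently, $\mathbb E\nabla f_z=\nabla f$, and $\|\nabla f_z(w)-\nabla f(w)\|\le1$ for all $z,w$.

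**Assumption A.3.** $\|\nabla f(0)\|\le G$, where $G\ge1$.

**Assumption A.4.** $\nabla^2f$ is $\rho$-Lipschitz in operator norm.

The unit constants are a choice of scale. For strong convexity $\mu$ and heterogeneity bound $\sigma$, measure weights in units of $\sigma/\mu$ and losses in units of $\sigma^2/\mu$. The index $z$ may also include the choice of a minibatch.

Let $\theta^M$ minimize $f$ among vectors supported on $M$. The first lemma is a finite-time form of the usual linearization of stochastic approximation [24].

**Lemma A.1.** *Let $w_0$ be supported on $M$, with $\|w_0\|\le G+1$, and let $w_n=\mathrm{Tune}(w_0,M,n)$. Then $\|w_n\|\le G+1$ and $\mathbb E\|w_n-\theta^M\|^2\le K/n$. Moreover,*

$$w_n=\theta^M+\xi+e,$$

*where $\xi$ is a sum of $n$ independent mean-zero vectors, each of norm at most $2/n$, and $\mathbb E\|e\|\le K/n$.*

*Proof.* Restrict all functions to the coordinates in $M$ and write $\theta=\theta^M$. Then $\nabla f(\theta)=0$ and $\|\theta\|\le G$.

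For $\gamma\le1/\kappa$, the map $w\mapsto w-\gamma\nabla f(w)$ is $(1-\gamma)$-Lipschitz. A local step of size $\gamma$ therefore satisfies

$$\|w'\|\le(1-\gamma)\|w\|+\gamma(G+1).$$

So all local iterates have norm at most $G+1$, and all their gradients have norm at most $K$. By smoothness, exchange $t$ has the form

$$w_t=w_{t-1}-\eta_t\big(\nabla f(w_{t-1})+\nu_t+\beta_t\big),\qquad\|\beta_t\|\le K\eta_t.$$

Here $\nu_t=\nabla f_{z_t}(w_{t-1})-\nabla f(w_{t-1})$ is a martingale difference of norm at most $1$, and $\beta_t$ is the drift from the local steps.

Put $a_t=t+2\kappa$ and

$$\pi_t=\prod_{l=t+1}^n(1-\eta_l)=\frac{a_{t-1}a_t}{a_{n-1}a_n}.$$

Then

$$\pi_0\le\frac{4\kappa^2}{n^2},\qquad\eta_t\pi_t\le\min\Big\{\frac2n,\frac{4\kappa t}{n^2}\Big\}\quad(1\le t\le n). \tag{4}$$

The errors $x_t=w_t-\theta$ are bounded by $2G+1$. Expanding the square gives

$$\mathbb E\|x_t\|^2\le(1-\eta_t)\mathbb E\|x_{t-1}\|^2+K\eta_t^2.$$

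Unrolling with (4) gives $\mathbb E\|x_n\|^2\le K/n$. This holds for every $n$, so $\mathbb E\|x_{t-1}\|^2\le K/t$ for all $t\ge1$.

Now let $H=\nabla^2f(\theta)$ and $\zeta_t=\nabla f_{z_t}(\theta)$. The $\zeta_t$ are independent, have mean zero and have norm at most $1$. We can write

$$x_t=(I-\eta_tH)x_{t-1}-\eta_t(\zeta_t+\delta_t+r_t).$$

The term $\delta_t=\nu_t-\zeta_t$ is a martingale difference with $\|\delta_t\|\le2\kappa\|x_{t-1}\|$. The term $r_t=\nabla f(w_{t-1})-Hx_{t-1}+\beta_t$ satisfies $\mathbb E\|r_t\|\le K/t$ by Assumption A.4.

The matrices $\Pi_t=\prod_{l=t+1}^n(I-\eta_lH)$ are deterministic and have norm at most $\pi_t$. Set $\xi=-\sum_t\eta_t\Pi_t\zeta_t$, which has the required form by (4). The remainder is $e=\Pi_0x_0-\sum_t\eta_t\Pi_t(\delta_t+r_t)$, and

$$\mathbb E\|e\|\le\frac K{n^2}+K\Big(\sum_{t\le n}\frac{t^2}{n^4}\cdot\frac1t\Big)^{1/2}+K\sum_{t\le n}\frac t{n^2}\cdot\frac1t\le\frac Kn.\qquad\square$$

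The next bound does not depend on the variance of the sum.

**Lemma A.2.** *Let $Y=\sum_tY_t$, where the $Y_t$ are independent, have mean zero and satisfy $|Y_t|\le b$. For $\theta\ne0$ and $y\ge b$,*

$$\Pr(|\theta+Y|\le y)\le Cy/|\theta|.$$

*Proof.* We may assume $y\le|\theta|/2$ and $v^2=\operatorname{Var}Y>0$. The nonuniform Berry–Esseen theorem [25] states that, for all real $x$,

$$|\Pr(Y\le x)-\Phi(x/v)|\le\frac{C\sum_t\mathbb E|Y_t|^3}{(v+|x|)^3},$$

where $\Phi$ is the standard normal distribution function. Since $\sum_t\mathbb E|Y_t|^3\le bv^2$, the right side is at most $Cb/|x|$. The $N(0,v^2)$ density at $x$ is at most $1/|x|$, whatever $v$ is.

Every point of $[-\theta-y,-\theta+y]$ has absolute value at least $|\theta|/2$. The probability that $Y$ lies in this interval is therefore at most $4y/|\theta|+4Cb/|\theta|$. $\square$

**Lemma A.3 (Majority vote).** *Fix a vector $\theta$, a set $U$ with $|U|\le s$, and an integer $h\ge2s$. Take seven independent estimates of the form $\hat\theta=\theta+\xi+e$. In each, $\xi$ is a sum of $n$ independent mean-zero vectors of norm at most $2/n$, and $\mathbb E\|e\|\le B/n$ with $B\ge1$. Each estimate votes for its $h$ largest entries in magnitude. Then the majority mask $M'$ has at most $7h/4$ elements, and*

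$$\mathbb E\|\theta_{U\setminus M'}\|^2\le C\Big(\frac sh\|\theta_{U^c}\|^2+\frac s{hn}+\frac{sB^2}{n^2}\Big).$$

*Proof.* There are at most $7h$ votes and each survivor needs four, which gives the size bound.

Suppose an estimate does not vote for $i$. Then at least $h-s\ge h/2$ of its entries outside $U$ have magnitude at least $|\hat\theta_i|$. Hence

$$|\theta_i+\xi_i|\le W:=\sqrt{2/h}\,\|\hat\theta_{U^c}\|+\|e\|.$$

Since $\mathbb E\|\xi\|\le2/\sqrt n$ and $h\ge2$,

$$\mathbb EW\le\tau:=\sqrt{2/h}\,\big(\|\theta_{U^c}\|+2/\sqrt n\big)+2B/n.$$

If $|\theta_i|\ge\tau$, put $y=\sqrt{\tau|\theta_i|}$, so that $y\ge2/n$. By Markov's inequality and Lemma A.2, the probability of not voting for $i$ is at most

$$\Pr(W>y)+\Pr(|\theta_i+\xi_i|\le y)\le C\sqrt{\tau/|\theta_i|}.$$

This step does not need $W$ and $\xi_i$ to be independent.

Removing $i$ requires four independent estimates to withhold their votes. Therefore

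$$\Pr(i\notin M')\le\binom74C^4\,\frac{\tau^2}{\theta_i^2}.$$

So $\theta_i^2\Pr(i\notin M')\le C\tau^2$. The same bound is immediate if $|\theta_i|<\tau$. Summing over $i\in U$ proves the lemma. $\square$

**Proof of Theorem 1.** Averaging and masking preserve the ball of radius $G+1$. Thus Lemma A.1 applies at every stage, conditionally on the past.

Let $u$ attain $\Delta_s$, let $U$ be its support, and put $V_j=\|u_{M_j}-w^*\|^2$. Strong convexity gives $V_0\le2\Delta_s$.

Condition on the first $j-1$ stages and write $\theta=\theta^{M_{j-1}}$. Strong convexity on the masked subspace and smoothness at $w^*$ give

$$\tfrac12\|u_{M_{j-1}}-\theta\|^2\le f(u_{M_{j-1}})-f(\theta)\le f(u_{M_{j-1}})-f^*\le\tfrac\kappa2V_{j-1}. \tag{5}$$

In particular, $\|\theta_{U^c}\|^2\le\kappa V_{j-1}$. Let $P=(U\cap M_{j-1})\setminus M_j$. By (5),

$$\sqrt{V_j}\le\sqrt{V_{j-1}}+\|u_P\|\le(1+\sqrt\kappa)\sqrt{V_{j-1}}+\|\theta_P\|.$$

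The schedule (1) ensures $s/(h_jn_j)\le1/T$ and $s/n_j^2\le1/T$. Applying Lemma A.3 on the coordinates in $M_{j-1}$ yields

$$\mathbb EV_j\le C\kappa\,\mathbb EV_{j-1}+K/T.$$

Hence $\mathbb EV_R\le(C\kappa)^R(2\Delta_s+K/T)$.

We have $f(\theta^{M_R})-f^*\le\kappa V_R/2$. By Lemma A.1 and smoothness, the last call to Tune adds at most $K/T$ to the expected loss. This proves the accuracy bound.

For the cost, note that $h_0=d$, $h_R=2s$ and $h_{j-1}\le2qh_j$. Also $|M_j|\le\min\{d,2h_j\}$, so $|M_R|\le4s$. Stage $j$ costs

$$7|M_{j-1}|n_j\le7\big(4qsT+2d\sqrt{sT}\big),$$

and the final tuning costs at most $4sT$. Finally, $T\ge s$ implies $n_j\le3T$, which bounds the number of exchanges. $\square$

## Appendix B. Proof of Theorem 2

We use losses $f_X(w)=\frac12\|w-X\|^2$. With $\theta=\mathbb EX$, the excess loss is $\frac12\|w-\theta\|^2$. The assumptions hold whenever $\|X-\theta\|\le1$ and $\|\theta\|\le1$. We choose the instance at random and bound the average cost, allowing the server to see each sampled $X$ in full.

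Let $M^{(n)}$ be the mask after $n$ exchanges and any purge that follows them. If the protocol has halted, this is the final mask. Put $M^{(-1)}=[d]$. A protocol cannot halt with more than $4s$ weights, and masks are nested. So

$$|M^{(n)}|>4s\quad\Longrightarrow\quad\text{cost}\ge(n+1)|M^{(n)}|. \tag{6}$$

To *mark* a set $A$, split it into $s'$ groups of equal size and choose one coordinate from each, uniformly and independently. Marked coordinates have mean

$$\tau=\sqrt{2\varepsilon/(\gamma s')},$$

and all others have mean zero. The parameters $s'$ and $\gamma$ are chosen below.

**Lemma B.1.** *Suppose that for each group of $A$, conditionally on all other marks, the law of the first $n$ samples is within total variation $\gamma$ of a law that does not depend on that group's mark. Then an $\varepsilon$-accurate protocol has $|M^{(n)}|\ge|A|/2$ with probability at least $1-6\gamma$.*

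*Proof.* Let $I$ be the mark of a group $A'$. Given the other marks, the law of the samples for each value of $I$ is within $2\gamma$ of the mixture over $I$. Hence

$$\Pr(I\in M^{(n)})\le\frac{\mathbb E|M^{(n)}\cap A'|}{|A'|}+2\gamma.$$

Each purged mark contributes $\tau^2/2$ to the final excess loss. The average of $\Pr(I\notin M^{(n)})$ over the groups is therefore at most $2\varepsilon/(s'\tau^2)=\gamma$. It follows that $\mathbb E|A\setminus M^{(n)}|\le3\gamma|A|$, and Markov's inequality finishes the proof. $\square$

**Rare Clients.** Let $d\ge11s$ and $\varepsilon\le1/100$. Set $\gamma=1/12$ and $s'=\min\{s,\lfloor1/(100\varepsilon)\rfloor\}$. Mark a set $A$ of size $s'\lfloor d/s'\rfloor\ge d-s$.

For each marked $i$, let $X=\frac12e_i$ with probability $2\tau$, where $e_i$ is the $i$th basis vector. Otherwise let $X=0$. This is a valid distribution because $2\tau s'=\sqrt{96\varepsilon s'}\le1$. Both $X$ and $\theta$ have norm at most $1/2$.

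Replacing the nonzero samples of one group by $0$ changes the first $n$ samples with probability at most $2\tau n$. So Lemma B.1 applies with $n=\lfloor\gamma/(2\tau)\rfloor$. Since $|A|/2>4s$, (6) shows that the expected cost is at least

$$\frac12\cdot\frac\gamma{2\tau}\cdot\frac{|A|}2\ge cd\sqrt{s'/\varepsilon}.$$

This holds for any number of purges. It gives $cd\sqrt{s/\varepsilon}$ when $\varepsilon\le1/(100s)$, and $cd/\varepsilon$ otherwise.

**Noise at $R$ Scales.** Set

$$\gamma=\frac1{12R},\qquad s'=\lfloor s/R\rfloor\ge\frac s{2R},\qquad\lambda=\Big(\frac d{11Rs}\Big)^{1/R}\ge1.$$

For $j=1,\dots,R$, let $g_j$ be the least multiple of $s'$ that is at least $10s\lambda^{R-j}$. Put $g_0=d$. The $g_j$ are nonincreasing, $\sum_{j\ge1}g_j\le d$, and $g_{j-1}/g_j\ge10\lambda/11$.

Mark disjoint sets $A_j$ of sizes $g_j$, and let all remaining coordinates of $X$ be zero. Then $\theta$ is $s$-sparse and $\|\theta\|^2=24R^2\varepsilon\le1$. Define

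$$a_j=\frac1{2\sqrt{Rg_j}},\qquad x_j=\frac{\gamma^2a_j^2}{\tau^2}=\frac{\gamma^3s'}{8Rg_j\varepsilon},\qquad t_j=\lfloor x_j\rfloor.$$

Given the marks, the coordinates of $X$ are independent. For $i\in A_j$ they are defined as follows.

- If $x_j\ge1$, then $\tau\le a_j$, and $X_i\in\{-a_j,a_j\}$ has mean $\theta_i$.
- If $x_j<1$, then $X_i=\theta_i$.

Thus $\|X-\theta\|^2\le\sum_j4g_ja_j^2=1$.

In the first case, the Kullback–Leibler divergence of a marked coordinate from an unmarked one is at most their $\chi^2$-divergence, which is $\tau^2/a_j^2$. By Pinsker's inequality, the total variation over $t_j$ samples is at most $\gamma$. In the second case $t_j=0$ and there are no samples. So Lemma B.1 applies to every $A_j$. With probability at least $1/2$,

$$|M^{(t_j)}|\ge g_j/2\qquad\text{for all }j=1,\dots,R. \tag{7}$$

Suppose (7) holds. Since $g_R/2>4s$, at least one purge occurs after time $t_R$. Put $t_0=-1$. At most $R-1$ purges remain for the $R$ intervals $(t_{j-1},t_j]$, so one of these intervals contains none. For that $j$,

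$$|M^{(t_j)}|=|M^{(t_{j-1})}|\ge g_{j-1}/2.$$

By (6), the cost is at least

$$\frac{x_jg_{j-1}}2\ge\frac{cs\lambda}{R^5\varepsilon}\ge\frac{cs}{11R^5\varepsilon}\Big(\frac ds\Big)^{1/R}.$$

Together with the rare-client bound, this proves the first claim.

**Any Number of Purges.** Use the same construction with $R=1$, but let $g_1=g$ be any multiple of $s$ in $[10s,d]$. The proof of (7) did not use the limit on purges. So, with probability at least $1/2$, the protocol makes at least $cs/(g\varepsilon)$ exchanges with a mask of size at least $g/2$. Its expected cost is at least $cs/\varepsilon$, which with the rare-client bound proves the second claim. Taking $g=10s$ also shows that $\Omega(1/\varepsilon)$ exchanges are needed. $\square$

## Appendix C. Proof of Theorem 3

Order the deletions by round, and within each round by increasing magnitude. Let $n$ be the number of exchanges up to and including the round of the $s$th deletion. This number is prescribed, and the cost is at least $(d-s)n$.

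Fix a set $U$ of $s$ coordinates. Each client has loss $\frac12\|w-X\|^2$, where

$$X_i=\frac{1}{\sqrt{2s}}\Big(\frac1{8\sqrt n}+V\Big)\quad(i\in U),\qquad X_i=\frac{V'}{\sqrt{2d}}\quad(i\notin U).$$

Here $V$ and $V'$ are independent and uniform on $[-1,1]$. The assumptions hold, and each deleted coordinate of $U$ contributes $1/(256sn)$ to the excess loss.

On the mask, a client returns $(1-\alpha)w+\alpha X$ for a prescribed $\alpha\in(0,1]$. Consider the round of any of the first $s$ deletions. Just before its purge, each surviving weight equals $\sum_{l\le n}\omega_lX_{l,i}$, where the vector $\omega\ne0$ is deterministic and does not depend on $i$.

Up to a common positive factor, the surviving weights in $U$ equal $(m+Z)/\sqrt s$ and the others equal $Z'/\sqrt d$. Here

$$Z=\frac{\sqrt3\sum_l\omega_lV_l}{\|\omega\|},\qquad|m|=\frac{\sqrt3\,|\sum_l\omega_l|}{8\sqrt n\,\|\omega\|}\le\frac14,$$

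and $Z'$ is an independent copy of $Z$.

We have $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality gives $\Pr(|Z|\ge1/2)\ge3/16$, and Chebyshev's inequality gives $\Pr(|Z|\ge4)\le1/16$. The density of $Z$ is symmetric and log-concave, hence nonincreasing on $[0,\infty)$. It is therefore at least $1/56$ on $[-1/2,1/2]$. Consequently,

$$\Pr\Big(|Z'|\ge\tfrac12\ \text{ and }\ |m+Z|<\tfrac14\sqrt{s/d}\Big)\ge c\sqrt{s/d}.$$

On this event, every surviving weight in $U$ is smaller in magnitude than every other surviving weight. Before each of the first $s$ deletions, some weight in $U$ still survives. So each of these deletions hits $U$ with probability at least $c\sqrt{s/d}$. By linearity of expectation,

$$\varepsilon\ge s\cdot c\sqrt{s/d}\cdot\frac1{256sn}.$$

Hence $(d-s)n\ge c\sqrt{sd}/\varepsilon$. $\square$

## Appendix D. Proof of Theorem 4

**Part (a).** As in classical oracle lower bounds [26], we hide a small perturbation where the protocol is unlikely to look.

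Write $w=(x,y)$ with $x\in\mathbb R^p$ and $p=s-1$. Let $A$ be the set of $y$-coordinates. Define

$$\psi(v,t)=c_0\,t\,(1-\|v\|^2-t^2)_+^3,$$

where the absolute constant $c_0>0$ is small enough that $\|\nabla^2\psi\|\le1$. There is an absolute constant $c_1>0$ with $\min_t\big(t^2-\psi(0,t)\big)\le-c_1$.

Set $r^2=12\varepsilon/c_1$, $\delta=2r/\sqrt p$ and $a=1/(4\sqrt p)$. For small $\varepsilon$ we have $\delta\le a$. Draw $\vartheta\in\{\pm\delta\}^p$ and $I\in A$ uniformly and independently. A client has $X\in\{\pm a\}^p$ with independent coordinates and mean $\vartheta$. Its loss is

$$f_X(x,y)=\|x-X\|^2+\|y\|^2-r^2\psi\Big(\frac{x-\vartheta}r,\frac{y_I}r\Big).$$

This loss is $1$-strongly convex and $3$-smooth. Its heterogeneity is $2\|X-\vartheta\|\le1$, and $\|\nabla f(0)\|=4r\le1$. The minimizer of $f$ is supported on $x$ and $y_I$, so it is $s$-sparse.

Every model with $y_I=0$ has excess loss at least $c_1r^2=12\varepsilon$. An $\varepsilon$-accurate protocol therefore purges $I$ with probability at most $1/12$.

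Let $n=\lfloor1/(3200r^2)\rfloor$. Consider a *reference run* with the same samples and internal randomness, but with $\psi$ replaced by zero. It is independent of $I$. Its gradient queries in the first $n$ exchanges depend only on $X_1,\dots,X_n$ and the internal randomness.

By Pinsker's inequality, the laws of $n$ samples of one coordinate under the means $\pm\delta$ are within total variation $2\sqrt{n\delta^2/(2a^2)}\le0.2$. The Bayes rule thus guesses each sign of $\vartheta$ correctly with probability at most $0.6$, independently across coordinates. Given the samples, the signs are independent. So the number of correct guesses of any other rule is stochastically dominated by that of the Bayes rule.

A query with $\|x-\vartheta\|\le r$ has at most $r^2/\delta^2=p/4$ incorrect signs. By Hoeffding's inequality, a given reference query has this property with probability at most $e^{-0.045p}$. There are at most $nS$ queries, and $s\ge C\log(S/\varepsilon)$. So, with probability at least $11/12$, none of them has it. On that event, the true and reference runs agree through $n$ exchanges.

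Let $\tilde M$ be the reference mask at time $n$. Then $\Pr(I\notin\tilde M)\le1/6$. By independence, $\mathbb E|A\setminus\tilde M|\le|A|/6$, so $|\tilde M|\ge|A|/2$ with probability at least $2/3$. The true mask is therefore this large with probability at least $2/3-1/12>1/2$. Since $|A|/2>4s$, (6) gives expected cost at least $(n+1)|A|/4\ge cd/\varepsilon$. $\square$

**Part (b).** We run iterative hard thresholding with an enlarged support [27], and carry out each thresholding step by voting.

Let $U$ be the support of $w^*$. Put $h=\lceil C_1\kappa^2\rceil s$ for a large absolute constant $C_1$, and $J=\max\{1,\lceil\log_2(d/h)\rceil\}$. Given $w$ with at most $2h$ nonzero entries, let $v=w-\nabla f(w)/\kappa$. Then

$$\|v-w^*\|\le(1-1/\kappa)\|w-w^*\|.$$

For any set $M$, one exchange with mask $M\cup\operatorname{supp}(w)$ gives an unbiased estimate of $v_M$ with error of norm at most $1$. An average of $n$ such estimates satisfies the hypotheses of Lemma A.3, with $e=0$ and $B=1$.

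Start from $M_0=[d]$ and hold $J$ successive votes, with $h_j=2^{J-j}h$ and $n_j=\lceil sT/h_j+\sqrt{sT}\rceil$. The target $v$ does not move, so the squared errors in Lemma A.3 add. Using $\|v_{U^c}\|\le\|v-w^*\|$, we get

$$\mathbb E\big[\|v_{U\setminus M_J}\|^2\,\big|\,w\big]\le C\Big(\frac sh\|v-w^*\|^2+\frac JT\Big).$$

Let $w^+$ be the average of $T$ further estimates of $v_{M_J}$. It has at most $2h$ nonzero entries, and its mean squared distance from $v_{M_J}$ is at most $1/T$. Also,

$$\|v_{M_J}-w^*\|\le\|v_{M_J\cup U}-w^*\|+\|v_{U\setminus M_J}\|\le\|v-w^*\|+\|v_{U\setminus M_J}\|.$$

For large enough $C_1$, Minkowski's inequality gives

$$\big(\mathbb E\|w^+-w^*\|^2\big)^{1/2}\le\Big(1-\frac1{2\kappa}\Big)\big(\mathbb E\|w-w^*\|^2\big)^{1/2}+C\sqrt{J/T}.$$

Start at $w=0$ and take $T=\lceil KJ/\varepsilon\rceil$. After $K\log(1/\varepsilon)$ iterations, $\mathbb E\|w-w^*\|^2\le\varepsilon/(2\kappa)$. Keeping only the $s$ largest entries at most doubles the distance to $w^*$, so the expected excess loss is at most $\varepsilon$.

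Each iteration costs at most $K(JsT+d\sqrt{sT})$. Multiplying by the number of iterations gives the stated bound. $\square$
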